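# Sharp Regret for Feature-Based Inventory Control with Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** A retailer manages a lost-sales inventory for $T$ periods and records only sales. Demand is an unknown linear function of $N$ features plus noise whose density is at least $\theta$ on its support, an unknown interval. ***Academic/practical relevance:*** For this model, Ding, Huh, and Rong bound the cumulative regret by $O(\sqrt T)$ when stock carries over. When stock perishes, their bound is $\log T$ times a coefficient that grows with the squared norm of the features. ***Methodology:*** We learn the effect of the features from the lowest possible demand, so that only one scalar has to be learned at the usual statistical rate. ***Results:*** For arbitrary, adaptively chosen features, our algorithm has regret $O(N+\log T)$ for both perishable and nonperishable stock. More precisely, with holding cost $h$ and lost-sales cost $b$, its regret is at most $\frac{hb}{2(h+b)\theta}\log T+O(N)$. For nonperishable stock, this sharper form needs a mild condition on near-zero demand. A lower bound matches both the coefficient of $\log T$ and the order of the second term. The running time is exponential in $N$, and a polynomial-time alternative has regret $O(N\log T)$. ***Managerial implications:*** In this model, features carry a one-time learning cost. They do not raise the optimal long-run growth of worst-case regret, and neither does censoring.

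**Keywords:** Censored demand, Features, Minimax regret, Inventory

## 1 Introduction

Promotions, weather and local events all help to predict demand. Each feature that a decision maker (DM) adds to a model also adds a coefficient to be learned. The learning is done from sales, which hide demand during a stockout, and an order that is too large may stay on the shelf for several periods. How much must the DM pay for learning under these conditions?

We answer this question for the model of Ding et al. (2024). Ordinary parametric theory suggests a regret of order $\log T$ for each coefficient, hence $N\log T$ in total, before any cost of carrying stock over. We show that the correct order is $N+\log T$, with carryover included, and we determine the coefficient of $\log T$.

### 1.1 Literature Review

Three lines of research bear on our results. All regrets below are cumulative.

**Inventory learning without features:** Huh and Rusmevichientong (2009) introduced gradient methods for censored demand. They obtained regret $O(\theta^{-1}\log T)$ when the density is at least $\theta$, and they compared excess stock with a queue. Lyu et al. (2024a) obtained logarithmic regret for a range of systems with i.i.d. demand and strongly convex costs. Lyu et al. (2024b) proved a lower bound of order $\theta^{-1}\log T$; see also Chen and Ma (2024). These bounds leave the leading constant open.

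Hihat et al. (2023) and Pineci and Xu (2026) allow adversarial demand. The latter obtain polylogarithmic regret against a fixed stock level for strongly convex losses. Against moving levels of path length $P_T$, their bound is $\tilde O(\sqrt{(1+P_T)T})$. With changing features, $P_T$ can be of order $T$.

**Models with features:** Ban and Rudin (2019) treat the offline newsvendor with features, and Han et al. (2026) study censored demand when the price is also a decision. The closest work is Ding et al. (2024), whose results we cite by their numbers in the manuscript version. Their Theorem 2 states the bound
$$\frac{(\max\{b,h\}\,x_U)^2}{2(h+b)\theta}(1+\log T)$$
for perishable stock, where $x_U$ bounds the norm of the features. It adds a term of order $\sqrt T$ for nonperishable stock. With $N$ features of unit size, $x_U^2$ is of order $N$.

It is known in statistics that regression is easier when the error density has a sharp endpoint (Smith, 1994; Hall and Van Keilegom, 2009). In the same spirit, Lyu et al. (2024b) show that constant regret is possible when demand is known to be uniform. We use this phenomenon with an unknown noise law, adaptive features and censoring.

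**Online learning:** Horizon-free bounds are known in contextual search (Liu et al., 2021). Our algorithm adapts three further ideas:

- Its first step is related to the window median of Paes Leme et al. (2022) and to defensive forecasting (Vovk et al., 2005).
- Its second step uses algorithmic chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015).
- The weights in that step penalize departures from a hint, as in Steinhardt and Liang (2014).

Our polynomial-time alternative is the online Newton step of Hazan et al. (2007). The lower bound uses the coding argument of Rissanen (1984).

### 1.2 Main Results and Contributions

Write
$$\kappa=\frac{hb}{2(h+b)\theta}.$$

First, we separate the dimension from the horizon. Theorem 2 gives regret $O(N+\log T)$ in both inventory cases. It needs no distribution or eigenvalue condition on the features and no upper bound on the noise density. To our knowledge, no bound of this additive form was known, even for perishable stock.

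Second, we identify the minimax regret to two terms. Theorem 2 gives $\kappa\log T+O(\min\{N,T\})$. For nonperishable stock this form requires, for example, that the noise density be bounded or that demand be bounded away from zero. Theorem 10 shows that every policy can be made to lose $\kappa\log T+c\min\{N,T\}-C$, even with uncensored data.

Third, we bound the cost of carryover by the errors of the desired levels, however fast those levels move (Theorem 8). The coefficient estimates therefore need not converge. This also yields logarithmic regret for nonperishable stock in polynomial time (Corollary 9).

### 1.3 Organization of the Paper

Section 2 sets out the model and Section 3 gives the algorithm. Section 4 proves the upper bounds, first for perishable and then for nonperishable stock. Section 5 gives the lower bound, and Section 6 concludes. Proofs omitted from the text are in the Appendix.

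## 2 Problem Formulation

**Random Demand:** In period $t$ the DM sees a vector $x_t$ from a known compact set $\mathbb X\subset\mathbb R^N$. Every vector in $\mathbb X$ has first coordinate $1$. Let $\mathcal F_t$ describe everything that precedes the demand $D_t$, including $x_t$ and the current order. The features may depend on the past in any way.

**Assumptions:**

(a) $D_t=w\cdot x_t+\delta_t$. The $\delta_t$ have a common law, and $\delta_t$ is independent of $\mathcal F_t$.

(b) Demand is nonnegative and has a known upper bound, uniformly over $\mathbb X$. We choose units so that it lies in $[0,1]$.

(c) The support of $\delta_t$ is an interval $[\underline\delta,\overline\delta]$, on which it has a density of at least $\theta>0$.

(d) $E[D\mid x]\ge\nu>0$ for all $x\in\mathbb X$.

The DM knows $\theta$, but does not know $w$, the noise law or its endpoints. These conditions hold in the model of Ding et al. (2024). We do not need their requirement that every candidate order lie in the support of demand.

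One further condition is used only for the exact coefficient in the nonperishable case.

(e) $\Pr(D\le s\mid x)\le L\sqrt s$ for all $s>0$ and $x\in\mathbb X$.

It holds for some $L$ if the noise density is square integrable, or if demand is bounded away from zero.

**System Dynamics.** Period $t$ starts with stock $u_t$, where $u_1=0$. After seeing $x_t$, the DM raises the stock to $y_t\ge u_t$. The DM then observes $\min\{D_t,y_t\}$ and incurs the cost $h(y_t-D_t)^++b(D_t-y_t)^+$, where $h,b>0$. Perishable stock has $u_{t+1}=0$, and nonperishable stock has $u_{t+1}=(y_t-D_t)^+$.

**Clairvoyant Optimal Policy and Objectives.** Call $a(x)=w\cdot x+\underline\delta$ the *floor* of demand, and put $a_t=a(x_t)$. Then $D_t=a_t+\xi_t$, where $\xi_t=\delta_t-\underline\delta$ has support $[0,W]$ and distribution function $F$. Define
$$\tau=\frac b{h+b},\qquad q=F^{-1}(\tau),\qquad m(e)=F(q+e)-\tau,\qquad r(e)=\int_0^e m(s)\,ds .$$
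The function $r$ is convex, and $0\le r(e)\le e\,m(e)$. Let $\Pi_t(y)$ be the expected cost of level $y$ given $x_t$. The following restates Proposition 1 of Ding et al. (2024).

**Proposition 1.** *The levels $y_t^*=a_t+q$ are feasible and optimal in both inventory cases, and $\Pi_t(y_t^*+e)-\Pi_t(y_t^*)=(h+b)\,r(e)$.*

We study the cumulative regret
$$\mathcal R_T=E\sum_{t=1}^T\big(\Pi_t(y_t)-\Pi_t(y_t^*)\big).$$
The average regret of Ding et al. (2024) is $\mathcal R_T/T$.

## 3 Floor-and-Offset Algorithm

The features affect $y_t^*$ only through the floor. A guess that exceeds the floor by $\varepsilon$ is undercut by demand with probability of order $\varepsilon$, while a correct guess is never undercut. An error of size $\varepsilon$ in the floor is thus visible after about $1/\varepsilon$ periods, compared with $1/\varepsilon^2$ for an interior quantile.

The floor-and-offset (FO) algorithm exploits this difference. It guesses the floor at a sequence of accuracies, combines and corrects the guesses, and adds an estimate $c_t$ of the offset $q$.

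Let $\mathcal A$ be the set of linear functions on $\mathbb X$ with values in $[0,1]$, so that $a\in\mathcal A$. In the supremum norm, $\mathcal A$ is a ball of radius $1/2$ in a space of dimension at most $N$. Put $\varepsilon_k=2^{-k}$ and $\mathcal A_0=\{0\}$. For each *level* $k\ge1$, fix an $\varepsilon_k$-net $\mathcal A_k\subset\mathcal A$. The usual volume argument allows
$$\log|\mathcal A_k|\le N\log(1+1/\varepsilon_k)\le 2kN .$$

Let $\langle\cdot\rangle_k$ denote projection onto $[-15\varepsilon_k,15\varepsilon_k]$. For a tuning constant $K\ge7$, set
$$\alpha_k=\frac{\min\{\theta,1\}\,\varepsilon_k}{12},\qquad \eta_k=\frac{\sqrt{\varepsilon_k}}K,\qquad \mu=\frac\theta{2\tau},\qquad \Gamma_k(s)=\operatorname{sign}(s)\min\Big\{1,\Big(\frac{|s|}{2\varepsilon_k}-1\Big)^+\Big\}.$$
Level $k$ is *active* in period $t$ if $1\le k\le k_t:=1+\lfloor2\log_2t\rfloor$. Note that $\varepsilon_{k_t}\le t^{-2}$.

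**Algorithm 1: Floor-and-Offset Algorithm.**

**Initialization.** Set $c_1=0$, $n_0=0$ and $p_t^0\equiv0$. When level $k$ first becomes active, give it uniform probability vectors $\pi^k$ on $\mathcal A_k$ and $\omega^k$ on $\mathcal A_k\times\mathcal A_{k-1}$.

**Main Step.** In period $t$, do the following, with $k$ ranging over the active levels.

1. *Guess.* Let $p_t^k$ be the smallest solution $p\in[0,1]$ of
$$\sum_{f\in\mathcal A_k}\pi_t^k(f)\,\Gamma_k(f(x_t)-p)=0. \tag{1}$$

2. *Correct.* For $f\in\mathcal A_k$, let $[f]_t^k$ equal $p_t^k$ if $|f(x_t)-p_t^k|\le4\varepsilon_k$, and $f(x_t)$ otherwise. Set $[0]_t^0=0$. For each pair $i=(f,f')\in\mathcal A_k\times\mathcal A_{k-1}$, put
$$v_t^k(i)=\frac{\langle [f]_t^k-[f']_t^{k-1}\rangle_k-\langle p_t^k-p_t^{k-1}\rangle_k}{30\varepsilon_k}\in[-1,1].$$
Estimate the floor by
$$A_t=\sum_{k=1}^{k_t}\Big(\langle p_t^k-p_t^{k-1}\rangle_k+30\varepsilon_k\bar v_t^k\Big),\qquad \bar v_t^k=\sum_i\omega_t^k(i)\big(v_t^k(i)+\eta_k|v_t^k(i)|\big).$$

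3. *Order.* The desired level is $\hat y_t=A_t+c_t$, and the implemented level is $y_t=\max\{\hat y_t,u_t\}$. After the sale, record
$$I_t=\mathbf 1\{D_t<\hat y_t\},\qquad g_t=I_t-\tau,\qquad n_t=n_{t-1}+I_t .$$

4. *Update.* Let $o_t^k=-1/2$ if $D_t<\min\{p_t^k,\hat y_t\}$, let $o_t^k=\alpha_k$ if $\min\{D_t,\hat y_t\}\ge p_t^k$, and let $o_t^k=0$ otherwise. Set
$$\begin{aligned}
\pi_{t+1}^k(f)&=\pi_t^k(f)\big(1+o_t^k\,\Gamma_k(f(x_t)-p_t^k)\big),\\
\omega_{t+1}^k(i)&\propto\omega_t^k(i)\exp\big(-\eta_kg_tv_t^k(i)-\tfrac14\varepsilon_kI_t|v_t^k(i)|\big),\\
c_{t+1}&=c_t-\frac{g_t}{2\mu(1+n_t)} .
\end{aligned}$$

The left side of (1) is continuous, nonnegative at $0$ and nonpositive at $1$, so a solution exists. Equation (1) also makes $\pi_{t+1}^k$ a probability vector. The updates depend on demand only through $\min\{D_t,\hat y_t\}$, which sales reveal because $y_t\ge\hat y_t$.

The correction step is needed because the density may be very large near $q$, in which case even small errors in the floor have a first-order cost. The upward bias $\eta_k|v_t^k(i)|$ and the clock $n_t$ deal with censoring. Because of them, the guesses have to be accurate only in periods with $I_t=1$.

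## 4 Regret of the FO Algorithm

**Theorem 2.** *There is a constant $K_0$, depending only on $h,b,\theta$, with the following property. Under Assumptions (a)–(d), the FO algorithm with $K\ge K_0$ satisfies these bounds for all $N,T\ge1$ and every feature process.*

*a. The perishable inventory case:*
$$\mathcal R_T\le\kappa\log T+\bar C\min\{N,T\}.$$

*b. The nonperishable inventory case:*
$$\mathcal R_T\le\bar C\big(\log T+\min\{N,T\}\big).$$
*If Assumption (e) also holds and $K\ge K_0(1+L/\nu)$, then*
$$\mathcal R_T\le\kappa\log T+\bar C\min\{N,T\}.$$

*The constant $\bar C$ depends only on $h,b,\theta,K$ and, in part b, on $\nu$.*

In the proof, $C,C_1,C_2,\dots$ depend only on $\tau$ and $\theta$, and $C$ may change from line to line. Unmarked sums over $t$ run from $1$ to $T$. Put $\kappa_0=\kappa/(h+b)=\tau(1-\tau)/(2\theta)$.

The errors of the floor, the offset and the desired level are
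$$\zeta_t=A_t-a_t,\qquad d_t=c_t-q,\qquad e_t=\hat y_t-y_t^*=\zeta_t+d_t .$$
They are bounded. Indeed, $|\bar v_t^k|\le2$ gives $|A_t|\le75$. The offset moves by at most $1/\theta$ per period, downward when $c_t>76$ and upward when $c_t<-76$. Hence $|\zeta_t|$, $|d_t|$ and $|e_t|$ are at most $R:=153+1/\theta$.

We split the regret as $\mathcal R_T=(h+b)(\Lambda_1+\Lambda_2)$, where
$$\Lambda_1=E\sum_t r(e_t),\qquad \Lambda_2=E\sum_t\big(r(y_t-y_t^*)-r(e_t)\big).$$

### 4.1 Perishable Inventory Case

Here $y_t=\hat y_t^+$ and $y_t^*\ge0$, so $\Lambda_2\le0$. It remains to bound $\Lambda_1$. The bound we obtain holds in both inventory cases.

Fix $f_k\in\mathcal A_k$ within distance $\varepsilon_k$ of $a$. Let $M_k$ count the periods $t\le T$ in which level $k$ is active, $I_t=1$ and $|f_k(x_t)-p_t^k|>4\varepsilon_k$. Set $M_0=0$. The first two lemmas show that the cost of learning the floor does not grow with $T$.

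**Lemma 3.** *For every $k\ge1$, $E M_k\le4kN/\alpha_k$.*

**Lemma 4.** *There is a random variable $Z_0\ge0$ with $EZ_0\le CKN$ such that, for all $0\le t\le T$,*
$$\sum_{s\le t}\Big(g_s\zeta_s+\frac K{1000}I_s|\zeta_s|^{3/2}\Big)\le Z_0 .$$

The logarithm comes from the offset.

**Lemma 5.** *For all $0\le t\le T$,*
$$\sum_{s\le t}\big(g_sd_s-\mu I_sd_s^2\big)+\mu(1+n_t)d_{t+1}^2\le\kappa_0\log(1+n_t)+C .$$

Adding Lemmas 4 and 5 gives, with $Z_1=Z_0+C$,
$$\sum_{s\le t}\Big(g_se_s-\mu I_sd_s^2+\frac K{1000}I_s|\zeta_s|^{3/2}\Big)+\mu(1+n_t)d_{t+1}^2\le\kappa_0\log(1+n_t)+Z_1. \tag{2}$$

To turn (2) into a bound on regret, define
$$P_t=E[I_t\mid\mathcal F_t]=\tau+m(e_t),\qquad H_t=E[g_te_t\mid\mathcal F_t]=e_tm(e_t),$$
and collect the remainder terms in
$$J_t=\sqrt{|d_t|}\,H_t+P_t|d_t|^3+P_t|\zeta_t|^{3/2}.$$

**Lemma 6.** *In every period,*

*(i) $e_t^2\le CH_t$;*

*(ii) $\sqrt{e_t^+}\,H_t\le CJ_t$;*

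*(iii) $\mu P_td_t^2\le\min\{H_t-r(e_t),\,H_t/2\}+C_1J_t$.*

The next lemma shows that the offset converges quickly enough for the first two terms of $J_t$ to be summable.

**Lemma 7.** *If $K$ exceeds a constant depending only on $\tau$ and $\theta$, then*
$$E\sum_t\big(\sqrt{|d_t|}\,H_t+P_t|d_t|^3\big)\le CKN .$$

Choose $K_0\ge\max\{7,1000C_1\}$ large enough for Lemma 7. Taking expectations in (2) at $t=T$ gives
$$E\sum_t\Big(H_t-\mu P_td_t^2+\frac K{1000}P_t|\zeta_t|^{3/2}\Big)\le\kappa_0\log T+CKN .$$
By Lemma 6(iii), $H_t-\mu P_td_t^2\ge r(e_t)-C_1J_t$. Adding $K/1000$ times the inequality of Lemma 7, we obtain
$$\Lambda_1+\Big(\frac K{1000}-C_1\Big)E\sum_tJ_t\le\kappa_0\log T+CK^2N. \tag{3}$$

This proves Theorem 2(a) when $N\le T$. When $N>T$, the bound $\Lambda_1\le RT$ suffices.

### 4.2 Nonperishable Inventory Case

#### 4.2.1 Connection between excess stock and a renewal process

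Whenever carried-over stock exceeds the optimal level, the excess can be traced to an earlier desired level that was too high. We charge the cost to that earlier period. Let $\Psi(e)=\max_{x\in\mathbb X}\Pr(D<e\mid x)$.

**Theorem 8.** *Let $\hat y_t$ be any $\mathcal F_t$-measurable desired levels whose errors $e_t=\hat y_t-y_t^*$ satisfy $|e_t|\le R_0$. Let $y_t=\max\{\hat y_t,u_t\}$. Under Assumptions (a)–(d), $|y_t-y_t^*|\le R_0$ and*
$$\Lambda_2\le\frac{R_0+1}\nu\,E\sum_t r(e_t)\,\Psi(e_t).$$

**Proof.** Put $\bar e_t=y_t-y_t^*\ge e_t$ and $B_t=\xi_t+\min_{x\in\mathbb X}a(x)$. The $B_t$ are i.i.d. in $[0,1]$, with $EB_t\ge\nu$ and $\Pr(B_t<e)=\Psi(e)$.

If $\bar e_t\le0$ or $\bar e_t=e_t$, then $|\bar e_t|\le|e_t|$ and $r(\bar e_t)\le r(e_t)$.

Otherwise $y_t=u_t>0$. Then $t\ge2$ and $y_t=y_{t-1}-D_{t-1}$, so
$$0<\bar e_t=\bar e_{t-1}-\xi_{t-1}-a_t\le\bar e_{t-1}-B_{t-1}.$$
In particular $\bar e_{t-1}>0$. We can repeat this step until we reach a period $s<t$ with $\bar e_s=e_s$. This gives
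$$0<\bar e_t\le e_s-(B_s+\dots+B_{t-1}).$$

In both cases $|\bar e_t|\le R_0$. Since $r$ is increasing on $[0,\infty)$, we also have
$$r(\bar e_t)-r(e_t)\le\sum_{s<t}r(e_s)\,\mathbf 1\{B_s+\dots+B_{t-1}<e_s\}.$$
The variables $B_s,B_{s+1},\dots$ are independent of $\mathcal F_s$. Therefore
$$\Lambda_2\le E\sum_sr(e_s)U(e_s),\qquad\text{where } U(e)=\sum_{j\ge1}\Pr(B_1+\dots+B_j<e).$$

If $B_1+\dots+B_j<e$, then $B_1<e$ and $B_2+\dots+B_j<e$. Hence $U(e)\le\Psi(e)(1+U(e))$. For $e>0$, the quantity $1+U(e)$ is the expected number of steps needed for the partial sums to reach $e$. Wald's identity bounds it by $(e+1)/\nu$. For $e\le0$ we have $U(e)=0$. $\square$

#### 4.2.2 Proof of Theorem 2

Apply Theorem 8 with $R_0=R$. Each period has regret at most $(h+b)R$, which settles the case $N>T$.

Let $N\le T$. Since $\Psi\le1$, we have $\Lambda_2\le(R+1)\Lambda_1/\nu$. Together with (3), this gives the first bound in part b.

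Under Assumption (e), Lemma 6(ii) gives
$$r(e_t)\Psi(e_t)\le L\sqrt{e_t^+}\,H_t\le CLJ_t .$$
So $\Lambda_2\le C_2(L/\nu)E\sum_tJ_t$ for some $C_2$. Enlarge $K_0$ so that $K_0\ge1000C_2$. If $K\ge K_0(1+L/\nu)$, then $K/1000-C_1\ge C_2L/\nu$, and (3) yields
$$\Lambda_1+\Lambda_2\le\kappa_0\log T+CK^2N. \qquad\square$$

#### 4.2.3 A polynomial-time alternative

The FO algorithm stores $(2t)^{O(N)}$ weights in period $t$, so its running time is polynomial only for fixed $N$. Theorem 8 applies equally to cheaper methods.

Suppose, as in Ding et al. (2024), that $\|x\|\le x_U$ on $\mathbb X$ and that $y_t^*=w^*\cdot x_t$ with $w^*$ in a known box $\Omega$ of diameter $D_\Omega$. Put
$$R_0=D_\Omega x_U,\qquad \gamma_0=\min\Big\{\theta,\frac\tau{R_0},\frac{1-\tau}{R_0}\Big\},\qquad \Sigma_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top .$$
Start from any $z_1\in\Omega$ and use $\hat y_t=z_t\cdot x_t$. Let $z_{t+1}$ be the projection of $z_t-\gamma_0^{-1}g_t\Sigma_t^{-1}x_t$ onto $\Omega$ in the norm defined by $\Sigma_t$.

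**Corollary 9.** *Under Assumptions (a)–(d), this policy satisfies, in both inventory cases,*
$$\mathcal R_T\le(h+b)\Big(1+\frac{R_0+1}\nu\Big)\Big[\gamma_0D_\Omega^2+\frac N{\gamma_0}\log\Big(1+\frac{Tx_U^2}N\Big)\Big].$$

## 5 A Matching Lower Bound

**Theorem 10.** *For all $h,b,\theta>0$ there are $c,C>0$ with the following property. Let $N,T\ge1$, and let $\mathbb X=\{\mathbf e_1,\mathbf e_1+\mathbf e_2,\dots,\mathbf e_1+\mathbf e_N\}$, where the $\mathbf e_j$ are the unit vectors. For every policy, there is an instance with deterministic features that satisfies Assumptions (a)–(e) with $\nu=1/4$ and $L=2$, and on which*
$$\mathcal R_T\ge\kappa\log T+c\min\{N,T\}-C .$$
*This holds even if the policy observes demand and may discard stock at no cost.*

Over this class, Theorems 2 and 10 show that the minimax regret in both inventory cases is
$$\frac{hb}{2(h+b)\theta}\log T+\Theta(\min\{N,T\}),$$
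up to an additive constant.

### 5.1 Motivation

The second term is easy to explain. If a new feature appears in each of the first $N-1$ periods, each of those periods costs a constant.

The first term needs a family of densities that equal $\theta$ at the optimal quantile and reveal little beyond the side of the quantile on which demand falls. Shifted asymmetric Laplace densities have the second property. However, they peak at the quantile, so they would fall below $\theta$ next to it.

We raise these densities by a multiple of the *dyadic* distance to the quantile. When the quantile moves, this distance changes only inside one dyadic interval. For a set of quantiles of positive measure, the change adds only a summable amount of information.

### 5.2 Construction of the hard instances

Let $\sigma=\min\{1/5,\ \tau(1-\tau)/(4\theta)\}$ and $\gamma=\theta\sigma$. For $s,z\in[0,1)$, let $\ell(s,z)$ be the length of the smallest interval $[i2^{-j},(i+1)2^{-j})$ containing both points, with $\ell(z,z)=0$. Define
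$$\psi_z(s)=\frac{\ell(s,z)}{\tau(1-\tau)}-\frac{(z-s)^+}\tau-\frac{(s-z)^+}{1-\tau}.$$
Since $\ell(s,z)\ge|s-z|$, we have $0\le\psi_z(s)\le\ell(s,z)/(\tau(1-\tau))$.

Define a density $\phi_z$ on $[-1,2]$ as follows. On $[0,1)$, set $\phi_z=\gamma e^{\gamma\psi_z}$, which lies in $[\gamma,2\gamma]$. On each of $[-1,0)$ and $[1,2]$, let $\phi_z$ be constant, with the constants chosen so that the mass is $\tau$ to the left of $z$ and $1-\tau$ to the right. Both constants lie in $[2\gamma,1]$, because $\min\{\tau,1-\tau\}\ge4\gamma$. Thus $\phi_z\ge\gamma$ on $[-1,2]$, and its $\tau$-quantile is $z$.

The parameter is drawn from
$$\mathcal S=\big\{z\in[0,1]:\ \operatorname{dist}(z,2^{-j}\mathbb Z)\ge2^{-6j/5}/30\ \text{ for all }j\ge1\big\}.$$
This is a compact subset of $(0,1)$ with measure at least $1-\frac1{15}\sum_{j\ge1}2^{-j/5}>\frac12$.

**Lemma 11.** *For $z\in\mathcal S$ and $z'\in[0,1)$,*
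$$\mathrm{KL}(\phi_z\,\|\,\phi_{z'})\le\frac{\gamma^2(z'-z)^2}{2\tau(1-\tau)}+C|z'-z|^{5/2}.$$

The hard instances are generated as follows, with $n=\min\{N,T\}-1$.

- Draw $z$ uniformly from $\mathcal S$. Given $z$, draw $X_1,X_2,\dots$ independently from $\phi_z$, and set $\delta_t=\frac14+\sigma(1+X_t)$.
- Set $w_1=0$. Draw $w_2,\dots,w_N$ independently and uniformly from $\{0,\sigma/4\}$.
- Use $x_t=\mathbf e_1+\mathbf e_{t+1}$ for $t\le n$, and $x_t=\mathbf e_1$ afterwards.

Demand then lies in $[1/4,1]$ and the noise density is at least $\gamma/\sigma=\theta$, so Assumptions (a)–(e) hold. The Appendix shows that the regret, averaged over these instances, obeys the bound of Theorem 10.

**Remark.** These instances also meet the assumptions in the manuscript of Ding et al., with $x_U=\sqrt2$, any density bound below $\theta$, coefficient range $[0,\sigma/4]$ and intercept range $[\frac14+\sigma,\frac14+\frac94\sigma]$. Taking $T=N$ large shows that the perishable bound stated there needs either a term in $N$ or a further condition on the features. The source of the difficulty is their Lemma 3: a cost that depends only on $z\cdot x_t$ is not strongly convex in $z$ when $N\ge2$. Our proofs do not use that lemma.

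## 6 Conclusion

When the noise density is bounded below on its support, the effect of $N$ features can be learned from censored sales at a total cost of order $N$. The cost that keeps growing is that of a single quantile, and its worst-case value is $\kappa\log T$.

The result has three limitations. The FO algorithm takes time exponential in $N$, and we have not optimized its constants or tested it numerically. Without Assumption (e), we obtain the order of the nonperishable regret but not its coefficient. Finally, Lemma 3 relies on the density bound at the lower endpoint, so Theorem 2 does not cover densities that vanish there. Whether regret $O(N+\log T)$ can be attained in polynomial time remains open.

## Appendix

**Proof of Proposition 1.** We have $\Pi_t'(y)=(h+b)(F(y-a_t)-\tau)$. Integrating gives the stated formula and shows that $y_t^*$ minimizes $\Pi_t$. The minimum value does not depend on $x_t$. Ordering up to $y_t^*$ leaves at most $(q-\xi_t)^+\le q\le y_{t+1}^*$ units, so the next optimal level can be reached. $\square$

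**Proof of Lemma 3.** Fix a period in which level $k$ is active. Abbreviate $p=p_t^k$, $o=o_t^k$ and $\Gamma=\Gamma_k(f_k(x_t)-p)$. We claim that
$$E[\log(1+o\Gamma)\mid\mathcal F_t]\ge\tfrac12\alpha_k|\Gamma|\,E[I_t\mid\mathcal F_t]. \tag{4}$$
This is trivial if $\Gamma=0$. In the other cases we use $\log(1+s)\ge s/2$ on $[0,1]$ and $\log(1-s)\ge-2s$ on $[0,1/2]$.

*Case $\Gamma>0$.* Then $p<f_k(x_t)-2\varepsilon_k<a_t\le D_t$. Hence $o\ge0$, and $o=\alpha_k$ whenever $I_t=1$. So $\log(1+o\Gamma)\ge\alpha_kI_t\Gamma/2$.

*Case $\Gamma<0$ and $\hat y_t<p$.* Then $o=-I_t/2$, so $\log(1+o\Gamma)\ge I_t|\Gamma|/4\ge\alpha_kI_t|\Gamma|/2$.

*Case $\Gamma<0$ and $\hat y_t\ge p$.* Here $p>a_t+\varepsilon_k$. Hence $o=-1/2$ with conditional probability at least $F(\varepsilon_k)\ge\min\{1,\theta\varepsilon_k\}\ge12\alpha_k$, and $o=\alpha_k$ otherwise. The left side of (4) is at least $12\alpha_k|\Gamma|/4-2\alpha_k|\Gamma|=\alpha_k|\Gamma|$.

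This proves (4). The terms $\log(1+o\Gamma)$ add up to the total change in $\log\pi^k(f_k)$, which is at most $\log|\mathcal A_k|\le2kN$. Every period counted by $M_k$ has $I_t|\Gamma|=1$. Summing (4) and taking expectations gives $\frac12\alpha_kEM_k\le2kN$. $\square$

**Proof of Lemma 4.** *Step 1: one level.* Fix $k$ and omit it from the notation. In an active period, let $V_t=\sum_i\omega_t(i)|v_t(i)|$, and let
$$Q_t=\sum_i\omega_t(i)\exp\big(-\eta g_tv_t(i)-\tfrac14\varepsilon I_t|v_t(i)|\big)$$
be the normalizing factor. Note that $\sum_i\omega_t(i)v_t(i)=\bar v_t-\eta V_t$. The exponents lie in $[-1,1]$, where $e^s\le1+s+s^2$. We also use $v^2\le|v|$ and $\log Q_t\le Q_t-1$.

If $I_t=0$, then $g_t=-\tau$ and
$$\log Q_t\le\eta\tau(\bar v_t-\eta V_t)+\eta^2\tau^2V_t\le-\eta g_t\bar v_t .$$
If $I_t=1$, then, since $\eta^2\le\varepsilon/49$ and $\varepsilon\le1/2$,
$$\log Q_t\le-\eta g_t\bar v_t+\Big(3\eta^2+\frac{\varepsilon^2}8-\frac\varepsilon4\Big)V_t\le-\eta g_t\bar v_t-\frac\varepsilon8V_t .$$

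Let $v_t^*=v_t(f_k,f_{k-1})$ and $\Delta_t^k=\bar v_t-v_t^*$. The weight of the pair $(f_k,f_{k-1})$ starts at no less than $e^{-4kN}$ and never exceeds $1$. Summing over the active periods $s\le t$ therefore gives
$$\sum_s\Big(\eta g_s\Delta_s^k+\frac\varepsilon8I_sV_s\Big)\le4kN+\frac\varepsilon4\sum_sI_s|v_s^*| .$$

If $[f_k]_s^k=p_s^k$ and $[f_{k-1}]_s^{k-1}=p_s^{k-1}$, then $v_s^*=0$. Hence $\sum_sI_s|v_s^*|\le M_k+M_{k-1}$. Also $|\Delta_s^k|\le2V_s+|v_s^*|\le3$. We substitute $V_s\ge(|\Delta_s^k|-|v_s^*|)/2$ and multiply by $30\varepsilon/\eta=30K\sqrt\varepsilon$ to get
$$\sum_s\Big(30\varepsilon_kg_s\Delta_s^k+\frac{15K}8\varepsilon_k^{3/2}I_s|\Delta_s^k|\Big)\le30K\sqrt{\varepsilon_k}\,\big(4kN+\varepsilon_k(M_k+M_{k-1})\big). \tag{5}$$

Let $Z'$ be the sum of the right sides over $k\ge1$. By Lemma 3,
$$EZ'\le CKN\sum_{k\ge1}k2^{-k/2}\le CKN .$$

*Step 2: adding the levels.* Put $\tilde a_t^k=[f_k]_t^k$. Then $\tilde a_t^0=0$ and $|\tilde a_t^k-a_t|\le5\varepsilon_k$. Thus $|\tilde a_t^k-\tilde a_t^{k-1}|\le15\varepsilon_k$, and $\langle\cdot\rangle_k$ leaves this difference unchanged. The definition of $A_t$ now telescopes to
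$$\zeta_t=30\sum_{k\le k_t}\varepsilon_k\Delta_t^k+(\tilde a_t^{k_t}-a_t),\qquad |\tilde a_t^{k_t}-a_t|\le5t^{-2}.$$

Let $S_t=\sum_{k\le k_t}\varepsilon_k|\Delta_t^k|$. Since $|\Delta_t^k|\le3$, the levels with $\varepsilon_k\le S_t/12$ contribute at most $S_t/2$ to this sum. The remaining levels give
$$\sum_{k\le k_t}\varepsilon_k^{3/2}|\Delta_t^k|\ge\sqrt{S_t/12}\cdot\frac{S_t}2\ge\frac{S_t^{3/2}}7 .$$
Consequently
$$|\zeta_t|^{3/2}\le\sqrt2\,\big((30S_t)^{3/2}+(5t^{-2})^{3/2}\big)\le1700\sum_{k\le k_t}\varepsilon_k^{3/2}|\Delta_t^k|+16t^{-3}.$$
Because $1700/1000<15/8$, summing (5) over $k$ proves the lemma with $Z_0=Z'+CK$. $\square$

**Proof of Lemma 5.** The update of $c_s$ gives
$$g_sd_s=\mu(1+n_s)(d_s^2-d_{s+1}^2)+\frac{g_s^2}{4\mu(1+n_s)} .$$
Over $s\le t$, the first terms on the right add up to
$$\mu d_1^2+\mu\sum_{s\le t}I_sd_s^2-\mu(1+n_t)d_{t+1}^2 .$$
For the second terms, use the identity $g_s^2=(1-\tau)I_s-\tau g_s$. They add up to
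$$\frac{1-\tau}{4\mu}\sum_{j=1}^{n_t}\frac1{1+j}+\frac\tau2(c_{t+1}-c_1)\le\kappa_0\log(1+n_t)+C. \qquad\square$$

**Proof of Lemma 6.** We omit the index $t$.

(i) This follows from $|m(e)|\ge\min\{\theta|e|,\tau,1-\tau\}$ and $|e|\le R$.

(ii) If $e\le2|d|$, then $\sqrt{e^+}H\le\sqrt{2|d|}\,H$. Otherwise $0<e<2|\zeta|$, $P\ge\tau$ and $H\le e$. So $\sqrt e\,H\le(3/\tau)P|\zeta|^{3/2}$.

(iii) We first show that
$$\mu Pe^2\le\min\{H-r(e),H/2\}+\frac\mu{1-\tau}\,e^+H. \tag{6}$$
The minimum is always nonnegative. There are three cases.

- If $q+e<0$, then $P=0$.
- If $q+e>W$, then $P=1$ and $m(e)=1-\tau$, so $\mu Pe^2=\mu eH/(1-\tau)$.
- If $q+e\in[0,W]$, the density bound gives $H\ge\theta e^2$ and $H-r(e)=\int_0^e(m(e)-m(s))\,ds\ge\theta e^2/2$. Moreover $\mu Pe^2=\theta e^2/2+\mu eH$.

This proves (6). By (ii) and $e^+\le\sqrt{R\,e^+}$, the last term of (6) is at most $CJ$. Finally, $e=d+\zeta$ and Young's inequality give
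$$d^2\le e^2+2|d||\zeta|\le e^2+|d|^3+2|\zeta|^{3/2}.$$
Multiplying by $\mu P$ and applying (6) proves (iii). $\square$

**Proof of Lemma 7.** *Step 1: a pathwise inequality.* Choose $\rho>0$ with $C_1\rho\le\mu/6$ and $C_1\sqrt\rho\le1/8$. If $|d_t|\le\rho$, Lemma 6(iii) gives
$$\tfrac56\mu P_td_t^2\le\tfrac58H_t+C_1P_t|\zeta_t|^{3/2}.$$
In every period, Lemma 6(i) and $|\zeta_t|\le R$ give
$$P_td_t^2\le2e_t^2+2P_t\zeta_t^2\le C\big(H_t+P_t|\zeta_t|^{3/2}\big). \tag{7}$$
Hence there are constants $\beta\in(0,1)$ and $C_3$ such that
$$\mu\chi_tP_td_t^2\le\tfrac34H_t+C_3P_t|\zeta_t|^{3/2},$$
where $\chi_t=1$ if $|d_t|\le\rho$ and $\chi_t=\beta$ otherwise. Define
$$Y_t=g_te_t-\tfrac18H_t+(C_3+1)I_t|\zeta_t|^{3/2}-\mu\chi_tI_td_t^2 .$$
Then $|Y_t|\le C$ and $E[Y_t\mid\mathcal F_t]\ge H_t/8+P_t|\zeta_t|^{3/2}$. By boundedness, Lemma 6(i) and (7),
$$E[Y_t^2\mid\mathcal F_t]\le C\big(e_t^2+H_t^2+P_t|\zeta_t|^3+P_td_t^4\big)\le C\,E[Y_t\mid\mathcal F_t].$$

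For a small constant $\lambda>0$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ now gives $E[e^{-\lambda Y_t}\mid\mathcal F_t]\le1$. Let $Z_2=\max_{0\le t\le T}\big(-\sum_{s\le t}Y_s\big)$. The maximal inequality for nonnegative supermartingales gives $\Pr(Z_2\ge s)\le e^{-\lambda s}$. So $Z=1+Z_1+Z_2$ satisfies $Z\ge1$ and $EZ\le CKN$.

Take $K\ge1000(C_3+1)$. Each summand in (2) is then at least $Y_s+H_s/8-\mu(1-\chi_s)I_sd_s^2$. Therefore, for $0\le t\le T$,
$$\frac18\sum_{s\le t}H_s+\mu(1+n_t)d_{t+1}^2\le\mu(1-\beta)\sum_{s\le t}I_sd_s^2\,\mathbf 1\{|d_s|>\rho\}+\kappa_0\log(1+n_t)+Z. \tag{8}$$

*Step 2: a slow rate for the offset.* Let $t_j$ be the $j$th period with $I_t=1$. Applying (8) at $t=t_j-1$ gives
$$j\,d_{t_j}^2\le(1-\beta)\sum_{i<j}d_{t_i}^2+C_4(Z+\log j).$$
We show by induction that $d_{t_j}^2\le C_5(Z/j)^{\beta/2}$, where $C_5=\max\{R^2,4C_4/\beta\}$. This is clear for $j\le Z$. For $j>Z$, we use
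$$\sum_{i<j}i^{-\beta/2}\le\frac{j^{1-\beta/2}}{1-\beta/2},\qquad \frac{1-\beta}{1-\beta/2}\le1-\frac\beta2,\qquad \frac{Z+\log j}j\le2\Big(\frac Zj\Big)^{\beta/2}.$$
With the induction hypothesis, these give
$$d_{t_j}^2\le\big((1-\beta/2)C_5+2C_4\big)(Z/j)^{\beta/2}\le C_5(Z/j)^{\beta/2}.$$

*Step 3: the fast rate.* By Step 2, at most $CZ$ periods have both $I_t=1$ and $|d_t|>\rho$. Returning to (8), we find
$$\sum_{s\le t}H_s+(1+n_t)d_{t+1}^2\le C\big(Z+\log(1+n_t)\big). \tag{9}$$

Let $G_0$ contain the periods with $1+n_{t-1}<2Z$. For $i\ge1$, let $G_i$ contain those with $2^iZ\le1+n_{t-1}<2^{i+1}Z$. By (9), and by $|d_t|\le R$ when $i=0$,
$$\max_{t\in G_i}d_t^2\le C(i+1)2^{-i},\qquad \sum_{t\in G_i}H_t\le C(i+1)Z,\qquad \sum_{t\in G_i}I_t\le2^{i+1}Z .$$
Hence
$$\sum_t\big(\sqrt{|d_t|}\,H_t+I_t|d_t|^3\big)\le CZ\sum_{i\ge0}\big((i+1)^{5/4}2^{-i/4}+(i+1)^{3/2}2^{-i/2}\big)\le CZ .$$
Taking expectations, with $E[I_t|d_t|^3]=E[P_t|d_t|^3]$, completes the proof. $\square$

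**Proof of Corollary 9.** Here $e_t=(z_t-w^*)\cdot x_t$ satisfies $|e_t|\le R_0$, so $H_t\ge\gamma_0e_t^2$. Projection does not increase the distance to $w^*$. Therefore
$$\|z_{t+1}-w^*\|_{\Sigma_t}^2\le\|z_t-w^*\|_{\Sigma_{t-1}}^2+e_t^2-\frac{2g_te_t}{\gamma_0}+\frac{x_t^\top\Sigma_t^{-1}x_t}{\gamma_0^2}.$$
We also have
$$x_t^\top\Sigma_t^{-1}x_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}},\qquad \det\Sigma_T\le\Big(1+\frac{Tx_U^2}N\Big)^N .$$
Summing over $t$ and taking expectations gives
$$\Lambda_1\le E\sum_tH_t\le E\sum_t(2H_t-\gamma_0e_t^2)\le\gamma_0D_\Omega^2+\frac N{\gamma_0}\log\Big(1+\frac{Tx_U^2}N\Big).$$
For perishable stock, $\Lambda_2\le0$. For nonperishable stock, apply Theorem 8 with $\Psi\le1$. $\square$

**Proof of Lemma 11.** Let $\Delta=z'-z\ne0$. Let $[s_0,s_1)$ be the smallest dyadic interval containing $z$ and $z'$, and let $\ell\ge|\Delta|$ be its length. Put $\lambda(s)=\log(\phi_{z'}(s)/\phi_z(s))$. All $O(\cdot)$ constants depend only on $\tau$ and $\theta$.

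On $[s_0,s_1)$, both densities equal $\gamma(1+O(\ell))$, so $\lambda=O(\ell)$. On the rest of $[0,1)$ we have $\ell(s,z)=\ell(s,z')$. Hence $\lambda=-\gamma\Delta/\tau$ on $[0,s_0)$, and $\lambda=\gamma\Delta/(1-\tau)$ on $[s_1,1)$.

The masses of $[-1,s_0)$ under $\phi_z$ and $\phi_{z'}$ are, respectively,
$$\tau-\gamma(z-s_0)+O(\ell^2)\qquad\text{and}\qquad\tau-\gamma(z'-s_0)+O(\ell^2).$$
The second equals $e^{-\gamma\Delta/\tau}$ times the first, up to $O(\ell^2)$. On $[0,s_0)$ the densities have exactly this ratio. After subtracting that part, the same relation holds between the constant values on $[-1,0)$. These values lie in $[2\gamma,1]$, so $\lambda=-\gamma\Delta/\tau+O(\ell^2)$ on $[-1,0)$. The symmetric argument gives $\lambda=\gamma\Delta/(1-\tau)+O(\ell^2)$ on $[1,2]$.

In particular, $\lambda=O(\ell)$ everywhere. Under $\phi_z$, the sets $[-1,s_0)$, $[s_0,s_1)$ and $[s_1,2]$ have masses at most $\tau$, $2\gamma\ell$ and $1-\tau$. Thus
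$$\mathrm{KL}(\phi_z\|\phi_{z'})=\int\phi_z\,(e^\lambda-1-\lambda)=\frac12\int\phi_z\lambda^2+O(\ell^3)\le\frac{\gamma^2\Delta^2}2\Big(\frac1\tau+\frac1{1-\tau}\Big)+O(\ell^3).$$

By minimality, the midpoint of $[s_0,s_1)$ lies between $z$ and $z'$. It is a multiple of $\ell/2$, and $z\in\mathcal S$, so $|\Delta|\ge(\ell/2)^{6/5}/30$. Therefore $\ell^3\le C|\Delta|^{5/2}$. $\square$

**Proof of Theorem 10.** Expectations now include the random instance of Section 5.2. Write $r_t=r(y_t-y_t^*)$. The optimal level is at least $\sigma$ away from both ends of the support of demand, so
$$r_t\ge\frac\theta2\min\{|y_t-y_t^*|,\sigma\}^2. \tag{10}$$

*Step 1: periods $t\le n$.* The coefficient $w_{t+1}$ is independent of $(y_t,z)$, and its two values give optimal levels $\sigma/4$ apart. So $|y_t-y_t^*|\ge\sigma/8$ with probability at least $1/2$. By (10), $Er_t\ge\theta\sigma^2/256$.

*Step 2: later orders as estimates of $z$.* For $t>n$ we have $y_t^*=\frac14+\sigma(1+z)$. Let $\bar z_t$ be the projection of $(y_t-\frac14)/\sigma-1$ onto the convex hull of $\mathcal S$. Then (10) gives
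$$r_t\ge\frac{\gamma^2}{2\theta}(\bar z_t-z)^2. \tag{11}$$
For $t\le n$, let $\bar z_t$ be a fixed point of $\mathcal S$.

Let $\hat z_t$ be the empirical $\tau$-quantile of $X_1,\dots,X_t$, with $\hat z_0=0$. Since $\phi_z\ge\gamma$ on its support, Hoeffding's inequality gives
$$\Pr(|\hat z_t-z|>s)\le2e^{-2t\gamma^2s^2}. \tag{12}$$
Define $\tilde z_t$ by projecting $\bar z_t$ first onto $[\hat z_{t-1}-t^{-9/20},\hat z_{t-1}+t^{-9/20}]$ and then onto the convex hull of $\mathcal S$. When the first interval contains $z$,
$$|\tilde z_t-z|\le\min\{|\bar z_t-z|,\ 2t^{-9/20}\}.$$
By (12), the probabilities that it misses $z$ have a bounded sum, and $|\tilde z_t-z|\le1$ always. Now combine Lemma 11 with (11), using $\sum_{t\le n}t^{-9/10}\le10n^{1/10}$ and $\sum_{t\ge1}t^{-9/8}<\infty$. This gives
$$\mathcal K:=\sum_tE\,\mathrm{KL}(\phi_z\|\phi_{\tilde z_t})\le\frac1{2\kappa_0}\sum_{t>n}Er_t+Cn^{1/10}+C. \tag{13}$$

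*Step 3: an information bound.* Condition on $w$ and on the policy's internal randomness, which are independent of $(z,X_1,\dots,X_T)$. Each $\tilde z_t$ is then a function of $X_1,\dots,X_{t-1}$. So $Q=\prod_t\phi_{\tilde z_t}(X_t)$ is a joint density that does not depend on $z$.

By the chain rule, $\mathcal K=E\,\mathrm{KL}(\phi_z^{\otimes T}\|Q)$. The average of this divergence over $z$ is minimized when $Q$ is the mixture density, so $\mathcal K$ is at least the mutual information between $z$ and $(X_1,\dots,X_T)$.

The differential entropy of $z$ is at least $-\log2$, and (12) gives $E(\hat z_T-z)^2\le1/(\gamma^2T)$. Since the Gaussian law maximizes entropy for a given second moment,
$$\mathcal K\ge-\log2-\frac12\log\frac{2\pi e}{\gamma^2T}\ge\frac12\log T-C .$$

Combining this with (13) and Step 1, we obtain
$$\sum_tEr_t\ge\kappa_0\log T+\frac{\theta\sigma^2}{256}\,n-Cn^{1/10}-C\ge\kappa_0\log T+\frac{\theta\sigma^2}{512}\,n-C .$$
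Multiplying by $h+b$ bounds the regret averaged over the instances, and at least one instance has regret no smaller than this average. $\square$
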